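\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}

\title{A short proof of the model selection bound\\ for the semi-dual Brenier criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To choose among $p$ estimates of an Optimal Transport (OT) potential, Vacher and Vialard minimize the semi-dual objective on test samples. Their main theorem bounds the error of the selected map by $M/\gamma$ times the best available error plus a deviation term, where $M$ and $\gamma$ are smoothness and strong convexity constants. We give a short proof that compares the candidates directly with one another. It consists in completing a square and applying Hoeffding's inequality. It uses no optimal potential, no Bregman divergence and no duality theorem.

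The published inequality does not depend on $p$, and we show that in this generality it is false. We prove it as published, at confidence $1-\delta$, whenever $p\le 1+16/\delta$. For arbitrary $p$ we prove it with the same factor $M/\gamma$, a smaller numerical constant, and a term $\ln p$ that cannot be removed.
\end{abstract}

\section{Introduction}

Many applications of optimal transport (OT) require the map that sends a distribution $\mu$ onto a distribution $\nu$, when both are known only through samples. Different solvers, or different parameters of the same solver, return different potentials $f_1,\dots,f_p$. One would like to keep the one with the smallest error
\[
e_\mu(f)=\int\|\nabla f(x)-T_0(x)\|^2\ud\mu(x),
\]
where $T_0$ is the OT map for the quadratic cost. Since $T_0$ is unknown, the choice must rest on another quantity.

\medskip\noindent
\textbf{The semi-dual criterion.}
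Let $f^*(y)=\sup_{z\in\R^d}\{z^\top y-f(z)\}$ and, for empirical measures $\hat\mu,\hat\nu$ on $n$ test points each, let
\[
J(f)=\langle f,\mu\rangle+\langle f^*,\nu\rangle,
\qquad
\hat J(f)=\langle f,\hat\mu\rangle+\langle f^*,\hat\nu\rangle .
\]
Let $i_0$ minimize $\hat J(f_i)$ and let $i_1$ minimize $e_\mu(f_i)$. The main theorem of \citet[Proposition 2]{VV} asserts that if $f_{i_0}$ is $M$-smooth and $f_{i_1}$ is $\gamma$-strongly convex, then for $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eqPublished}
e_\mu(f_{i_0})\le\frac M\gamma\,e_\mu(f_{i_1})+8MC\sqrt{\frac{\ln(4/\delta)}{2n}} .
\end{equation}
The constant $C$, defined below, measures the oscillation of these two potentials and of their conjugates.

\medskip\noindent
\textbf{Related works.}
The existing arguments go through a stability estimate, which compares $e_\mu(f)$ with the gap $J(f)-J(f_0)$ to an optimal potential $f_0$. There are two routes to this estimate. Following \citet{Muz}, \citet{VV} write the gap as an integrated Bregman divergence of $f^*$, and then use the duality between smoothness and strong convexity. The same representation appears in \citet[Lemma 1]{BM}. The earlier route of \citet[Proposition 10]{HR} bounds $f$ by quadratic functions and conjugates these bounds; see also \citet[Proposition 1]{DNP} and \citet[Theorem 3.1]{CNR}.

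Selection from a finite family is revisited by \citet[Section 4.1]{BMW} and by \citet[Section 4.2]{DNP}. The latter obtain the faster rate $n^{-1}$ in expectation, under an additional Poincar\'e inequality and up to unspecified constants and logarithmic factors.

The ingredients we keep are not new. The use of quadratic bounds on $f$ is taken from H\"utter and Rigollet. In optimization, the two resulting inequalities are the descent lemma and the inequality of \citet{Pol}, and the expression they bound is the Fenchel--Young loss of \citet{BMN}. Applying Hoeffding's inequality to differences of losses, with a union bound, is the classical analysis of hold-out selection.

\medskip\noindent
\textbf{Our contributions.}
We observe that selection does not require the gap to the optimum. In the difference $J(f)-J(g)$ between two candidates, the term that the stability proofs identify with $J(f_0)$ cancels, so it never has to be identified. Compared with the proof of Vacher and Vialard, ours dispenses with:
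\begin{enumerate}
\item[(i)] the optimal potential $f_0$, its conjugate, and the computation of $J(f_0)$ by the Fenchel--Young equality;
\item[(ii)] the inversion rule $x\in\partial f^*(\nabla f(x))$ and the Bregman representation;
\item[(iii)] both directions of the duality between smoothness and strong convexity.
\end{enumerate}
The route of H\"utter and Rigollet already avoids (ii) and (iii), and the saving over it is (i). What remains uses only the definition of $f^*$ and the fact that $T_0$ sends $\mu$ to $\nu$. The whole proof is in Appendix~\ref{appMain}.

We also correct the statement. The index $i_0$ depends on the sample, and this has a price that \eqref{eqPublished} omits. Proposition~\ref{propMain} gives the bound for every $p$, and contains \eqref{eqPublished} when $p\le1+16/\delta$. Proposition~\ref{propLower} shows that \eqref{eqPublished} fails for large $p$ and that our dependence on $p$ has the right order.

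\medskip\noindent
\textbf{Assumptions and notations.}
We work in the setting of \citet{VV}. The probability measures $\mu$ and $\nu$ are carried by compact sets $X,Y\subset\R^d$, and an OT map $T_0$ from $\mu$ to $\nu$ exists. The measures $\hat\mu,\hat\nu$ are built on independent points $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_n\sim\nu$. The potentials $f_i:\R^d\to\R$ do not depend on these points. Each is differentiable or convex, and in the convex case $\nabla f_i$ may be any measurable choice of subgradient. Ties in the definitions of $i_0$ and $i_1$ are broken by a fixed rule. We set
\[
\|u\|_{Z,o}=\sup_Z u-\inf_Z u,\qquad
C_i=\max\bigl(\|f_i\|_{X,o},\|f_i^*\|_{Y,o}\bigr),\qquad
C=\max(C_{i_0},C_{i_1}),
\]
with $C_i=+\infty$ if $f_i^*$ is not bounded on $Y$. Let $q(x)=\|x\|^2/2$. For $M,\gamma>0$, a function $f$ is $M$-smooth if $\nabla f$ is $M$-Lipschitz, and $\gamma$-strongly convex if $f-\gamma q$ is convex.

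\section{Quadratic bounds and concentration}

We use regularity only in its usual first-order form. If $f$ is $M$-smooth and $g$ is $\gamma$-strongly convex, then for all $x,h\in\R^d$,
\begin{equation}\label{eqTaylor}
f(x+h)-f(x)\le h^\top\nabla f(x)+Mq(h),
\qquad
g(x+h)-g(x)\ge h^\top\nabla g(x)+\gamma q(h).
\end{equation}
The first bound follows by integrating $\nabla f$ along the segment from $x$ to $x+h$. The second is the subgradient inequality for $g-\gamma q$.

The only probabilistic tool in the main proof is the following one. Its short standard proof is recalled in Appendix~\ref{appHoeffding}.

\begin{theorem}[\citealp{Hoe}]\label{thHoeffding}
Let $S$ be a sum of $N$ independent random variables, each with values in an interval of length $r$. For every $t>0$, we have $\E S\le S+r\sqrt{Nt/2}$ with probability at least $1-e^{-t}$.
\end{theorem}

\section{Potentials selection}

In place of a stability estimate, we use one inequality between two candidates.

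\begin{lemma}\label{lemCompare}
If $f$ is $M$-smooth, $g$ is $\gamma$-strongly convex, and $f^*,g^*$ are bounded on $Y$, then
\[
\frac{e_\mu(f)}{2M}-\frac{e_\mu(g)}{2\gamma}\le J(f)-J(g).
\]
\end{lemma}

For $f=f_{i_0}$ and $g=f_{i_1}$, the empirical version of the right-hand side is nonpositive. Hoeffding's inequality then gives the selection bound.

\begin{proposition}\label{propMain}
Assume that $f_{i_1}$ is $\gamma$-strongly convex, and let $t>0$. With probability at least $1-(p-1)e^{-t}$, the following holds: if $f_{i_0}$ is $M$-smooth, then
\begin{equation}\label{eqMain}
e_\mu(f_{i_0})\le\frac M\gamma\,e_\mu(f_{i_1})+4MC\sqrt{\frac tn}.
\end{equation}
\end{proposition}

Both statements are proved in Appendix~\ref{appMain}. As in the original result, $M$, $\gamma$ and $C$ involve only the selected potential and the best one. Two values of $t$ are of interest.

\medskip\noindent
\textbf{The published bound.}
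For $t=2\ln(4/\delta)$, inequality \eqref{eqMain} is exactly \eqref{eqPublished}. It fails with probability at most $(p-1)\delta^2/16$, which is at most $\delta$ as soon as $p\le1+16/\delta$. This covers every $\delta$ when $p\le17$. It also covers every $\delta\le1/4$ when $p=64$, the size of the largest family in the experiments of Vacher and Vialard.

\medskip\noindent
\textbf{Any number of potentials.}
For $t=\ln(p/\delta)$ we obtain, for every $p$ and with probability at least $1-\delta$,
\begin{equation}\label{eqAllp}
e_\mu(f_{i_0})\le\frac M\gamma\,e_\mu(f_{i_1})+4MC\sqrt{\frac{\ln(p/\delta)}n}.
\end{equation}
This deviation term is smaller, by a factor of more than $\sqrt2$, than the one obtained by replacing $\delta$ with $\delta/p$ in \eqref{eqPublished}. The next example shows that the order $MC\sqrt{(\ln p)/n}$ is attained, even among translates of $q$.

\begin{proposition}\label{propLower}
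Let $1\le d\le n$ and let $b_1,\dots,b_d$ be the canonical basis of $\R^d$. Take $\mu$ uniform on $X=\{\pm b_1,\dots,\pm b_d\}$ and $Y=\{0\}$, so that $\nu$ is a Dirac mass and $T_0\equiv0$. With $a=1/(2\sqrt{nd})$, consider the $p=2^d+1$ potentials
\[
q(\cdot-\theta),\qquad\theta\in\{0\}\cup\{-a,a\}^d,
\]
for which $M=\gamma=1$. With probability at least $1-e^{-d/32}$, we have $C=2a>0$ and
\[
e_\mu(f_{i_0})=e_\mu(f_{i_1})+\frac C4\sqrt{\frac dn}.
\]
\end{proposition}

The proof is in Appendix~\ref{appLower}. The example meets all the hypotheses of \eqref{eqPublished}. In particular, $T_0$ is the gradient of the convex potential $f_0\equiv0$, which is also the ground truth in \citet[Proposition 3]{VV}. Yet the equality above contradicts \eqref{eqPublished} once $d>512\ln(4/\delta)$, and its probability tends to one as $d$ grows. Hence, for every $\delta$, the published statement needs a restriction on $p$.

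More precisely, for $\delta\le1/2$ the choice $d=\lfloor512\ln(4/\delta)\rfloor+1$ gives a counterexample with $p\le3(4/\delta)^{355}$, for every $n\ge d$. The range of $\ln p$ in which we prove \eqref{eqPublished} is therefore optimal up to a numerical factor.

\medskip\noindent
\textbf{On the assumptions.}
The proof uses neither the convexity of $f_{i_0}$ nor the optimality of $T_0$. It does not even need a map. Given any coupling $\pi$ of $\mu$ and $\nu$, one can integrate \eqref{eqPointwise} below against $\pi$. Lemma~\ref{lemCompare} and Proposition~\ref{propMain} then hold with $e_\mu(f)$ replaced by $\int\|\nabla f(x)-y\|^2\ud\pi(x,y)$.

\section{Conclusion}

The guarantee for the semi-dual criterion follows from a pointwise comparison of two potentials and a one-sided concentration bound, with no appeal to the duality theory of OT. The factor $M/\gamma$ of Vacher and Vialard is valid for any number of candidates. Their deviation term is valid for $p\le1+16/\delta$, and in general it must grow like $\sqrt{\ln p}$.

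\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lemCompare} and Proposition~\ref{propMain}}\label{appMain}

\begin{proof}[Proof of Lemma~\ref{lemCompare}]
Put $z=x+h$ in the definition of $f^*(y)$, use \eqref{eqTaylor}, and complete the square:
\begin{align*}
f(x)+f^*(y)-x^\top y
&=\sup_h\bigl\{h^\top y-f(x+h)+f(x)\bigr\}\\
&\ge\sup_h\bigl\{h^\top(y-\nabla f(x))-Mq(h)\bigr\}
=\frac{\|\nabla f(x)-y\|^2}{2M}.
\end{align*}
For $(g,\gamma)$ the same computation holds with the inequality reversed. On subtracting, $x^\top y$ cancels:
\begin{equation}\label{eqPointwise}
\frac{\|\nabla f(x)-y\|^2}{2M}-\frac{\|\nabla g(x)-y\|^2}{2\gamma}
\le(f-g)(x)+(f^*-g^*)(y).
\end{equation}
Take expectations with $x\sim\mu$ and $y=T_0(x)\sim\nu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propMain}]
Write $g=f_{i_1}$. As \eqref{eqMain} is trivial when $C=+\infty$, we consider only the indices $i$ with $C_i+C_{i_1}<\infty$. For each of them, $\hat J(f_i)-\hat J(g)$ is the sum of the $2n$ independent variables $(f_i-g)(x_k)/n$ and $(f_i^*-g^*)(y_k)/n$, each with values in an interval of length $(C_i+C_{i_1})/n$. By Theorem~\ref{thHoeffding}, the inequality
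\[
J(f_i)-J(g)\le\hat J(f_i)-\hat J(g)+(C_i+C_{i_1})\sqrt{t/n}
\]
fails with probability at most $e^{-t}$, and it never fails for $i=i_1$. So it holds for all these indices with probability at least $1-(p-1)e^{-t}$. On this event, Lemma~\ref{lemCompare} and $\hat J(f_{i_0})\le\hat J(g)$ give
\[
\frac{e_\mu(f_{i_0})}{2M}-\frac{e_\mu(g)}{2\gamma}\le J(f_{i_0})-J(g)\le2C\sqrt{t/n}.
\]
Multiplying by $2M$ yields \eqref{eqMain}.
\end{proof}

\subsection{Proof of Proposition~\ref{propLower}}\label{appLower}

This proof concerns only the counterexample. It rests on the familiar $\sqrt{d/n}$ size, in $\ell^1$, of the fluctuations of $d$ empirical frequencies. We use the inequality of \citet{McD}: if $F$ is a function of $n$ independent variables, and changing any one of them changes $F$ by at most $c$, then $\PP(F\le\E F-u)\le\exp(-2u^2/(nc^2))$ for all $u>0$.

\begin{proof}
Write $q_\theta=q(\cdot-\theta)$ and $\bar x=\frac1n\sum_kx_k$. We have $q_\theta^*(0)=-\inf q_\theta=0$, and $q_\theta(x)=\frac12-\theta^\top x+q(\theta)$ on $X$. Since $\mu$ is centered,
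\[
e_\mu(q_\theta)=1+\|\theta\|^2,\qquad
\|q_\theta\|_{X,o}=2\|\theta\|_\infty,\qquad
\hat J(q_\theta)-\hat J(q_0)=q(\theta)-\theta^\top\bar x,
\]
and $\|q_\theta^*\|_{Y,o}=0$. In particular $f_{i_1}=q_0$. The minimum of $q(\theta)-\theta^\top\bar x$ over $\{-a,a\}^d$ is $a^2d/2-a\|\bar x\|_1$, which is negative on the event
\begin{equation}\label{eqEvent}
\|\bar x\|_1>\frac{ad}2=\frac14\sqrt{\frac dn}.
\end{equation}
On this event a nonzero $\theta$ is selected, so that $C=2a$ and $e_\mu(f_{i_0})-e_\mu(f_{i_1})=a^2d=\frac C4\sqrt{d/n}$.

It remains to bound the probability of \eqref{eqEvent}. Let $s=n/d\ge1$. A coordinate $S$ of $n\bar x$ is a sum of $n$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/d$. Thus $\E S^2=s$ and $\E S^4\le s+3s^2\le4s^2$. H\"older's inequality $\E S^2\le(\E|S|)^{2/3}(\E S^4)^{1/3}$ gives $\E|S|\ge\sqrt s/2$, whence $\E\|\bar x\|_1\ge\frac12\sqrt{d/n}$. Changing one sample point changes $\|\bar x\|_1$ by at most $2/n$. McDiarmid's inequality with $u=\frac14\sqrt{d/n}$ shows that \eqref{eqEvent} fails with probability at most $e^{-d/32}$.
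\end{proof}

\subsection{Proof of Theorem~\ref{thHoeffding}}\label{appHoeffding}

\begin{proof}
We may assume $r>0$. For a summand $Z$, let $\psi(\lambda)=\ln\E e^{\lambda(\E Z-Z)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(\lambda)$ is the variance of a law carried by an interval of length $r$, so it is at most $r^2/4$. Hence $\psi(\lambda)\le\lambda^2r^2/8$. By independence and Markov's inequality, $\PP(\E S-S>u)\le\exp(N\lambda^2r^2/8-\lambda u)$ for $\lambda>0$. Take $u=r\sqrt{Nt/2}$ and $\lambda=4u/(Nr^2)$.
\end{proof}

\end{document}
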